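# EIGENVALUE FORMULATIONS WITHOUT SPURIOUS EIGENVALUES FOR QUADRATIC OPTIMIZATION WITH QUADRATIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sakaue, Nakatsukasa, Takeda and Iwata obtain the Lagrange multipliers of a quadratic program with $n$ variables and two quadratic constraints from a two-parameter eigenvalue problem. For generic data it has $4n^2$ solutions, of which only $2n(n-1)$ are multipliers. We ask whether the others can be avoided. We treat $m$ active constraints, $2\le m<n$, which are fixed and generic while the objective varies.

For multiparameter eigenvalue problems the answer is no. If the matrices are affine in the objective and the multipliers, each must have order at least $2(n-m+1)$, so the known order $2n+1$ is asymptotically optimal.

For commuting matrices the answer is yes. We construct $m$ commuting matrices of order $2^m\binom nm$, with entries polynomial in the objective, whose joint eigenvalues are exactly the complex multipliers (including those of KKT points at infinity) for every objective. When $n\ge m+3$, this formulation is unique up to polynomial similarity and transposition, and no such formulation is affine in the objective or symmetric.

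**Key words.** quadratically constrained quadratic programming, Celis–Dennis–Tapia problem, multiparameter eigenvalue problem, spurious eigenvalue, Cohen–Macaulay module

**AMS subject classifications.** 90C20, 90C26, 15A22, 13P15

## 1. Introduction.

Our subject is the quadratic program with $m$ quadratic constraints (mQCQP):

$$
\begin{aligned}
\text{minimize}\quad & f(x)=x^\top Q_0x+2q_0^\top x\\
\text{subject to}\quad & g_i(x)=x^\top Q_ix+2q_i^\top x+\gamma_i\le 0\quad(i=1,\dots,m),
\end{aligned}\tag{1.1}
$$

with symmetric $n\times n$ matrices $Q_i$. It includes the trust region subproblem (TRS) for $m=1$ and the Celis–Dennis–Tapia (CDT) problem for $m=2$. One way to solve it is to list the Lagrange multipliers of the Karush–Kuhn–Tucker (KKT) points for each active set. We therefore concentrate on KKT points at which all $m$ constraints are active. For generic data there are

$$d=2^m\binom nm$$

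of them over $\mathbb C$, by a theorem of Nie and Ranestad [14].

For TRS, with $g_1=\|x\|^2-\Delta^2$, the $2n$ multipliers are the eigenvalues of

$$\begin{bmatrix}-Q_0& q_0q_0^\top/\Delta^2\\ I&-Q_0\end{bmatrix};\tag{1.2}$$

see [1, 10]. This matrix is polynomial in the objective and has no superfluous eigenvalue.

For $m=2$, where polynomial-time solvability is studied in [6, 7], Sakaue, Nakatsukasa, Takeda and Iwata [16] derived a two-parameter eigenvalue problem with matrices of order $2n+1$. They solve it through a Bézout pencil of order $(2n+1)^2$, and perturb the data when the pencil stays singular after a projection. They also propose $m$-parameter eigenvalue problems for mQCQP, an approach pursued in [15]. However, more than half of their finite eigenvalues are not multipliers. For $m\ge3$, the direct extension of their equations has infinitely many solutions even for generic data (Section 2.3).

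Are these spurious eigenvalues necessary? We show that the answer depends on the form of the eigenvalue problem. Let the constraints be fixed and generic, and let $2\le m<n$.

1. *Multiparameter eigenvalue problems cannot avoid them.* No system of $m$ polynomial equations in the objective and the multipliers defines exactly the multipliers. If the equations are determinants of affine matrices, the associated Kronecker-product pencils have order at least $(2(n-m+1))^m$. For fixed $m$, this is asymptotically $m!\,d$.
2. *Commuting matrices can.* There are commuting $d\times d$ matrices $T_1,\dots,T_m$, polynomial in the objective, whose joint eigenvalues are exactly the multipliers. This holds for every objective, once KKT points at infinity are admitted. If all KKT points are nondegenerate, the matrices are simultaneously diagonalizable and their eigenvectors give the KKT points. This includes the "hard case" in which the Hessian of the Lagrangian is singular.
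3. *There is essentially one way to do it.* If $n\ge m+3$, every such family is polynomially similar to ours or to its transpose.

The eigenvalue methods for polynomial systems [3, 18] also produce commuting matrices of minimal order. They treat one instance with finitely many solutions, and their basis depends on that instance. Here one basis serves all objectives, and nothing that depends on the objective is inverted. To our knowledge no such formulation was known for $m\ge2$.

The tools are borrowed from elimination theory. We use the complexes of Kempf and Weyman [19], which underlie determinantal formulas for resultants [9, 20] and have been applied to multiparameter eigenvalue problems in [5]. Adjoining Jacobian determinants to Macaulay relations is an old device of Sylvester; see [13]. The correspondence between matrices and Cohen–Macaulay modules follows [4, 9]. Our results concern the size and structure of formulations. We claim neither a better running time nor stability in floating-point arithmetic.

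Section 2 sets up the KKT equations and locates the spurious solutions of [16]. Section 3 gives the lower bounds. Section 4 constructs the commuting matrices, and Section 5 proves their uniqueness.

**Notation.** We work over $\mathbb C$ unless stated otherwise, and $1\le m<n$. "Generic" means outside a proper algebraic subset. We write $\mathcal A$ for the space of $n\times(n+1)$ matrices $[A,b]$ with $A$ symmetric, and put $D=\dim\mathcal A$ and $e=n-m+1$.

## 2. The multipliers and the spurious solutions.

### 2.1. Assumptions.

Let $z=(x,x_0)$ be homogeneous coordinates on $\mathbb P^n$, and put

$$N_i=[Q_i,\ q_i]\in\mathcal A,\qquad G_i=\begin{bmatrix}Q_i&q_i\\ q_i^\top&\gamma_i\end{bmatrix},\qquad X=\{z\in\mathbb P^n: z^\top G_iz=0,\ i=1,\dots,m\}.$$

The first assumption is in force throughout.

**ASSUMPTION 2.1.** *The vectors $N_1z,\dots,N_mz$ are linearly independent at every $z\in X$.*

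This is the linear independence constraint qualification (LICQ), extended to complex points and points at infinity. It says that $X$ and $X\cap\{x_0=0\}$ are smooth complete intersections, so it holds for generic constraints by Bertini's theorem. In particular, $X$ is irreducible, of dimension $n-m$ and degree $2^m$.

The second assumption is needed only for Theorem 3.1.

**ASSUMPTION 2.2.** *There are linear coordinates $\xi_1,\dots,\xi_n$ on $\mathbb C^n$ with the following property for every $m$-element index set $J$. After setting $\xi_j=0$ for $j\notin J$, the squarefree monomials span $\mathbb C[\xi_J]$ modulo the ideal of the $m$ forms $x^\top Q_ix$.*

For each $J$ this is a maximal-rank condition in degrees at most $m+1$, and the forms $\xi_j^2$ $(j\in J)$ satisfy it. Hence it holds for generic constraints. If it holds in one coordinate system, it holds in a generic one.

Nothing is assumed about the objective.

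### 2.2. The KKT equations.

We identify the objective $f$ with $N_0=[Q_0,q_0]\in\mathcal A$ and put

$$N(\lambda)=N_0+\sum_{i=1}^m\lambda_iN_i=[H(\lambda),\,-y(\lambda)].$$

Here $H$ is the Hessian of the Lagrangian, as in [16]. A *KKT pair* is a point $(z,\lambda)\in X\times\mathbb C^m$ with $N(\lambda)z=0$, and we then call $\lambda$ a *multiplier* of $f$. For $z=(x,1)$ these are the usual equations $Hx=y$ and $g_i(x)=0$. Pairs with $x_0=0$ do not occur for generic $f$, by the dimension count in Section 2.4. A pair is *nondegenerate* if the Jacobian of its $n+m$ equations, taken in an affine chart, is nonsingular.

### 2.3. The determinantal equations.

The matrices of [16] are

$$M_i(\lambda)=\begin{bmatrix}Q_i&-H&q_i\\-H&O&y\\ q_i^\top&y^\top&\gamma_i\end{bmatrix}.$$

Let $\hat z=(\operatorname{adj}(H)y,\ \det H)$. Up to signs, its entries are the maximal minors of $N(\lambda)$. The Schur complement formula in [16] reads

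$$\det M_i(\lambda)=(-1)^n\hat z^\top G_i\hat z.$$

So the equations $\det M_i=0$ hold at the multipliers, and also wherever $\operatorname{rank}N(\lambda)<n$.

The rank-deficient matrices form a variety of codimension two and degree $\binom{n+1}2$ in $\mathcal A$. For $m=2$ and generic data this gives $\binom{n+1}2$ points, each singular on both curves $\det M_i=0$. Together with the multipliers they exhaust the Bézout number:

$$4n^2=2n(n-1)+4\binom{n+1}{2}.$$

For $m\ge3$ and generic data, the spurious solutions form a set of dimension $m-2$.

### 2.4. The variety of multipliers.

Define

$$Z=\{(N,z)\in\mathcal A\times X: Nz=0\},\qquad \pi(N,z)=N,\qquad Y=\pi(Z).$$

Let $\hat Z$ be the set of triples $(N_0,\lambda,z)$ for which $(z,\lambda)$ is a KKT pair of $N_0$. Let $\hat Y$ be its image in $\mathcal A\times\mathbb C^m$. The substitution $N=N(\lambda)$ identifies $\hat Z$ with $Z\times\mathbb C^m$, and $\hat Y$ with $Y\times\mathbb C^m$.

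For each $z\ne0$, the map $N\mapsto Nz$ from $\mathcal A$ to $\mathbb C^n$ is onto. Thus $Z$ is a vector bundle over $X$, smooth and irreducible of dimension $D-m$. We write $\mathcal O(a)$ for the usual line bundle on $X$ and for its pullbacks. By adjunction,

$$\omega_Z=\mathcal O(2m-n-1)\otimes\mathcal O(n)=\mathcal O(2m-1).\tag{2.1}$$

**LEMMA 2.3.** *Let $m\ge2$. There is a closed set $B\subset Y$ such that $\pi$ is an isomorphism over $Y\setminus B$, and both $B\subset Y$ and $\pi^{-1}(B)\subset Z$ have codimension at least two.*

*Proof.* Let $B$ consist of those $N\in Y$ whose fiber $X\cap\mathbb P(\ker N)$ is not a single reduced point. Since $\pi$ is proper, $B$ is closed and $\pi$ is an isomorphism over $Y\setminus B$.

If $(N,z)\in\pi^{-1}(B)$, then $\mathbb P(\ker N)$ contains a secant or tangent line of $X$ through $z$. For fixed $z$, these lines form a family of dimension at most $n-m$.

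Suppose first that $z=(x,1)$, so that $N=[A,-Ax]$. A given line through $z$, with direction $u$, lies in the kernel exactly when $Au=0$. These are $n$ independent conditions. So $\pi^{-1}(B)$ has codimension at least $m$ in the fiber over $z$.

If $x_0=0$, a line imposes at least $n-1$ conditions, and the codimension in the fiber is at least $m-1\ge1$. Such points $z$ form a divisor of $X$.

Hence $\pi^{-1}(B)$ has codimension at least two. It follows that $\dim Y=\dim Z$, and that $B$ has codimension at least two as well. ∎

## 3. Lower bounds for multiparameter eigenvalue problems.

### 3.1. The order of the matrices.

Consider an $m$-parameter eigenvalue problem

$$\det E_1(N_0,\lambda)=\dots=\det E_m(N_0,\lambda)=0,\tag{3.1}$$

where $E_i$ has order $n_i$ and is affine in $(N_0,\lambda)$, and no determinant vanishes identically. The coefficients may depend on the constraints in any way. The standard reduction [2] turns (3.1) into pencils of order $n_1\cdots n_m$.

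**THEOREM 3.1.** *Under Assumptions 2.1 and 2.2, every nonzero polynomial $\Phi(N_0,\lambda)$ that vanishes on $\hat Y$ has total degree at least $2(n-m+1)$. In particular, if every multiplier solves (3.1), then $n_i\ge2(n-m+1)$ for all $i$.*

*Proof.* Substitute $N_0=N-\sum\lambda_iN_i$ and expand in powers of $\lambda$. Each coefficient vanishes on $Y$. Choose a nonzero one, $\Psi(N)$. Then $\deg\Psi\le\deg\Phi$.

For coordinates $x=C\xi$, restrict $\Psi$ to the matrices

$$A=C^{-\top}\operatorname{diag}(a)\,C^{-1},\qquad b=C^{-\top}\beta .$$

As $C$ varies, these fill $\mathcal A$. So we can choose $C$ such that the restriction is nonzero and Assumption 2.2 holds in the coordinates $\xi$.

Now put $\beta_j=-a_j\xi_j$, which makes $Ax+b=0$. The restriction becomes a nonzero polynomial

$$\sum_k a_1^{k_1}\cdots a_n^{k_n}\,p_k(\xi),\qquad \deg_{\xi_j}p_k\le k_j,\qquad \sum_jk_j\le\deg\Psi .$$

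It vanishes for all $a$ whenever $(x,1)\in X$. Therefore every $p_k$ vanishes on the affine part of $X$. Fix a nonzero $p=p_k$.

Suppose that $p$ has degree at most one in each of $m$ variables $\xi_J$. Give the other variables generic values. By Assumption 2.2, the equations $g_i=0$ in $\xi_J$ have no solution at infinity. Since $X$ is reduced, they have $2^m$ distinct solutions. Again by Assumption 2.2 and induction on the degree, the $2^m$ squarefree monomials in $\xi_J$ span the functions on these solutions. They are therefore linearly independent there. This forces $p=0$, a contradiction.

Thus $k_j\ge2$ for at least $n-m+1$ indices $j$. ∎

For $m=2$ the pencils have order at least $4(n-1)^2$. So within the class (3.1), the order $(2n+1)^2$ of [16] can be lowered by at most $12n-3$.

**REMARK 3.2.** Asking only for the optimal multiplier does not help. Suppose that the constraints are real and all vanish at some real point. Take any such point $x$, any $\lambda>0$ and any $H\succ O$, and define $f$ by $N(\lambda)=[H,-Hx]$. Then $x$ is the global minimizer of (1.1), with multiplier $\lambda$. These triples form a nonempty open set of real points of the smooth irreducible variety $\hat Z$, so they are Zariski dense. A polynomial that vanishes at all optimal multipliers therefore vanishes on $\hat Y$.

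### 3.2. Equations of higher degree.

Raising the degree does not remove the spurious solutions. The obstruction comes from the hard case.

**PROPOSITION 3.3.** *Let $m\ge2$. Then $\hat Y$ is not the common zero set of any $m$ polynomials in $(N_0,\lambda)$.*

*Proof.* Since $X$ is not linear, it has affine points $x,x'$ whose joining line is not contained in $X$. Take a symmetric $A$ with kernel spanned by $x-x'$, and let $N=[A,-Ax]$. Then $\pi^{-1}(N)$ consists of exactly two points.

Over the completed local ring of $\hat Y$ at $(N,0)$, the scheme $\hat Z$ therefore splits into two disjoint parts of full dimension. By Lemma 2.3, the spectrum of this ring becomes disconnected when a closed set of codimension at least two is removed.

Now $\hat Y$ has codimension $m$. If it were the zero set of $m$ polynomials, this spectrum would be homeomorphic to that of a complete intersection, which is a Cohen–Macaulay local ring. By Hartshorne's theorem [11] (see also [8, Theorem 18.12]), the spectrum of such a ring stays connected when a closed set of codimension at least two is removed. This is a contradiction. ∎

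## 4. An exact formulation by commuting matrices.

A nonsingular multiparameter eigenvalue problem is solved by passing to commuting matrices [2]. We now look for the commuting matrices directly.

**DEFINITION 4.1.** *An* exact formulation *is a family of commuting $d\times d$ matrices $T_1,\dots,T_m$, with entries in $S=\mathbb C[N_0]$, whose joint eigenvalues at every objective are precisely its multipliers.*

### 4.1. The relations.

We use polynomials that are homogeneous of degree $m$ in $z$. Three kinds of them vanish at every KKT pair:

- **(R0)** $p(z)\,z^\top G_iz$, where $p$ is a monomial of degree $m-2$;
- **(R1)** $p(z)\,(N(\lambda)z)_k$, where $p$ is a monomial of degree $m-1$ and $1\le k\le n$;
- **(R2)** $J_\sigma(N(\lambda),z)$, where $\sigma\subset\{1,\dots,n\}$ and $|\sigma|=e$.

Here $N_\sigma$ denotes the rows of $N$ indexed by $\sigma$, and

$$J_\sigma(N,z)=\det\begin{bmatrix}N_\sigma\\ z^\top G_1\\ \vdots\\ z^\top G_m\end{bmatrix}.$$

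This matrix is square of order $n+1$, and it annihilates $z$ when $(N,z)\in Z$.

The *leading part* of a relation is obtained by setting $N_0=0$. Let $V_j$ be the space of forms of degree $m$ in $z$ and degree $j$ in $\lambda$. Let $L_j\subset V_j$ be spanned by the leading parts multiplied by monomials in $\lambda$. For each $j$, choose monomials that form a basis of $V_j/L_j$, and list all of them in a column $v(z,\lambda)$. This choice depends on the constraints alone.

**THEOREM 4.2.** *Under Assumption 2.1, the vector $v$ has exactly $d$ entries, all of degree at most $n-m$ in $\lambda$. There are unique matrices $T_i$ over $S$ such that*

$$\lambda_iv\equiv T_iv\quad\text{modulo the $S[\lambda]$-span of (R0)–(R2)}.\tag{4.1}$$

*They have the following properties.*

(i) *They form an exact formulation, and their entries have degree at most $n-m+1$.*

(ii) *Every KKT pair $(z,\lambda)$ of $f$ satisfies $T_i(f)\,v(z,\lambda)=\lambda_i\,v(z,\lambda)$ and $v(z,\lambda)\neq0$.*

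(iii) *If all KKT pairs of $f$ are nondegenerate, there are exactly $d$ of them, and the vectors $v(z,\lambda)$ form a basis of $\mathbb C^d$.*

The entries of $v$ that do not involve $\lambda$ determine all monomials of degree $m$ in $z\in X$. So $z$ can be read off from $v(z,\lambda)$.

The proof takes the next two subsections.

### 4.2. A free resolution.

Let $P=\mathbb C[N]$ be the coordinate ring of $\mathcal A$, and let $R=\mathbb C[z]/(z^\top G_1z,\dots,z^\top G_mz)$. For $a\in\mathbb Z$, consider the graded $P$-module

$$F^{(a)}=H^0(Z,\mathcal O(a)).$$

The bundle $Z\subset\mathcal A\times X$ is the kernel of a surjection onto $\mathcal O(1)^n$. The Kempf–Weyman theorem [19, Theorem 5.1.2] then gives a minimal complex $C_\bullet$ of graded free $P$-modules with

$$C_k=\bigoplus_j\ \Lambda^{k+j}\mathbb C^n\otimes H^j(X,\mathcal O(a-k-j))\otimes P(-k-j).$$

It is exact in positive degrees, and $H_{-i}(C_\bullet)=H^i(Z,\mathcal O(a))$ for $i\ge0$.

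Since $X$ is a complete intersection of $m$ quadrics,

$$H^0(X,\mathcal O(t))=R_t,\qquad H^{n-m}(X,\mathcal O(t))=R_{2m-n-1-t}^*,$$

and the other cohomology groups vanish. Hence

$$C_k=\big(\Lambda^k\mathbb C^n\otimes R_{a-k}\otimes P(-k)\big)\ \oplus\ \big(\Lambda^{k+n-m}\mathbb C^n\otimes R^*_{m-1-a+k}\otimes P(-k-n+m)\big).\tag{4.2}$$

For $a\ge m$ there are no terms with $k<0$, so $C_\bullet$ is the minimal free resolution of $F^{(a)}$. For $a=m$, the first summand occurs for $0\le k\le m$ and the second for $1\le k\le m$. Thus **$F^{(m)}$ has a free resolution of length $m$**, which is the codimension of its support $Y$. The construction rests on this equality.

**LEMMA 4.3.** *The module $F^{(m)}$ is the quotient of $R_m\otimes P$ by the elements $p(z)(Nz)_k$, $p\in R_{m-1}$, and the elements $J_\sigma(N,z)$.*

*Proof.* By (4.2), $F^{(m)}$ is generated by its part of degree zero, which is $R_m$. Its minimal relations have degree $1$ or degree $e\ge2$, and there are $\binom ne$ of degree $e$.

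The relations of degree one are the sections of the kernel of $\mathcal A^*\otimes\mathcal O(m)\to Z^*\otimes\mathcal O(m)$, where $Z^*$ is the dual bundle. This kernel is $\mathcal O(m-1)^n$, so they are spanned by the elements $p(z)(Nz)_k$.

The $J_\sigma$ are $\binom ne$ relations of degree $e$. It remains to show that they are linearly independent modulo the ideal generated by the entries of $Nz$ and the quadrics.

Suppose that $\sum c_\sigma J_\sigma$ lies in this ideal, with $c\ne0$. Let $L$ be an $e\times(n+1)$ matrix, and let $U$ be the transpose of its first $n$ columns. Then $N=UL$ belongs to $\mathcal A$, and

$$J_\sigma(UL,z)=\det(U_\sigma)\,J,\qquad J=\det\begin{bmatrix}L\\ z^\top G_1\\ \vdots\\ z^\top G_m\end{bmatrix}.$$

For generic $L$ we have $\sum c_\sigma\det U_\sigma\ne0$. So $J$ lies in the ideal generated by the entries of $Lz$ and the $m$ quadrics.

For generic $L$, these $n+1$ forms have no common zero in $\mathbb P^n$, because $e>\dim X$. Moreover, $2^mJ$ is their Jacobian determinant. But the Jacobian determinant of $n+1$ forms without a common zero in $\mathbb P^n$ never lies in the ideal they generate [17]. This is a contradiction. ∎

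### 4.3. Proof of Theorem 4.2.

The substitution $N=N(\lambda)$ identifies $S[\lambda]$ with $P[\lambda]$. Put

$$M=F^{(m)}\otimes_PS[\lambda]=H^0(\hat Z,\mathcal O(m)).$$

This graded module has support $\hat Y$. By Lemma 4.3 it is presented by (R0)–(R2), so

$$\bar M:=M/(N_0)M=\bigoplus_jV_j/L_j .$$

*Freeness.* The support of $\bar M$ is the set of multipliers of the zero objective. By Assumption 2.1 this is $\{0\}$, so $\bar M$ has finite dimension over $\mathbb C$.

The ring $S[\lambda]$ has dimension $D+m$, and $M$ has a free resolution of length $m$. By the Auslander–Buchsbaum formula, $M$ has depth at least $D$. The $D$ entries of $N_0$ are therefore a homogeneous system of parameters and a regular sequence on $M$. Consequently $M$ is a free $S$-module, and the entries of $v$ form a basis.

This gives the existence and uniqueness of the $T_i$ in (4.1). It also shows that they commute.

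*The rank.* Let $h(t)$ be the Hilbert series of $\bar M$, and let $\chi(i)=\chi(X,\mathcal O(m-i))$. By (4.2),

$$(1-t)^mh(t)=\sum_{i=0}^n(-1)^i\binom ni\chi(i)\,t^i.\tag{4.3}$$

The coefficient of $t^n$ is $\pm\dim R_{m-1}\neq0$, so $\deg h=n-m$.

The function $\chi(i)$ is a polynomial of degree $n-m$ with leading coefficient $(-1)^{n-m}2^m/(n-m)!$. Differentiating (4.3) $m$ times at $t=1$ produces an $n$th finite difference:

$$h(1)=\frac{(-1)^m}{m!}\sum_{i=0}^n(-1)^i\binom ni\chi(i)\,i(i-1)\cdots(i-m+1)=\frac{2^m\,n!}{m!\,(n-m)!}=d.$$

*Properties (i) and (ii).* By homogeneity, the entry of $T_i$ in a row of $\lambda$-degree $j$ and a column of $\lambda$-degree $j'$ has degree $j+1-j'\le n-m+1$.

Fix an objective $f$, with maximal ideal $\mathfrak m_f\subset S$. The joint eigenvalues of the $T_i(f)$ form the support of the $\mathbb C[\lambda]$-module $M/\mathfrak m_fM$. By Nakayama's lemma this is the fiber of $\hat Y$ over $f$, that is, the set of multipliers. This proves (i).

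Evaluating (4.1) at a KKT pair gives the equation in (ii). The vector $v(z,\lambda)$ is nonzero because its entries include a basis of $R_m$.

*Property (iii).* The map $\hat Z\to\hat Y$ is projective. The map $\hat Y\to\mathcal A$ is finite, because $M$ is a finite $S$-module. So $\hat Z\to\mathcal A$ is proper.

If all KKT pairs of $f$ are nondegenerate, the fiber over $f$ is finite and reduced. The map is then finite over a neighborhood of $f$, and $M/\mathfrak m_fM$ is the space of sections of $\mathcal O(m)$ on the fiber. Thus the fiber has $d$ points, and the matrix of values of the basis $v$ at these points is nonsingular. ∎

### 4.4. Pseudocode and inequality constraints.

The matrices are obtained by linear algebra on spaces of dimension $O(n^{2m-1})$. For fixed $m$ this takes polynomially many arithmetic operations, and real data give real matrices.

---

**Algorithm 4.1** Construction of $T_1(f),\dots,T_m(f)$.

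1. From the constraints alone, compute $L_j$ and the basis monomials for $j\le n-m+1$.
2. For each $i$ and each entry $v_k$, set $w=\lambda_iv_k$.
3. Write the part of $w$ of highest degree in $\lambda$ as a combination of basis monomials and multiples of leading parts of relations. Record the coefficients of the basis monomials in row $k$ of $T_i(f)$.
4. Subtract from $w$ these basis terms and the same multiples of the full relations. This lowers the degree. Return to Step 3 until $w=0$.

---

Now let (1.1) be real, and let every nonempty subfamily of the constraints satisfy Assumption 2.1. Then LICQ holds at every feasible point. At any local minimizer with a nonempty active set, the multipliers of the active constraints form a joint eigenvalue of the matrices for that set. For $m=2$, the three nonempty active sets give orders $2n$, $2n$ and $2n(n-1)$.

No objective has to be perturbed. For example, generic constraints with $q_1=q_2=0$ satisfy Assumption 2.1. If also $q_0=0$, the curves $\det M_i=0$ of [16] share the component $\det H=0$, whereas Theorem 4.2 applies unchanged. Table 4.1 compares the orders.

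TABLE 4.1. *Orders of the eigenvalue problems when all constraints are active.*

| $m$ | $n$ | from the $M_i$: $(2n+1)^m$ | bound of Theorem 3.1 | Theorem 4.2 |
|---|---|---|---|---|
| 2 | 10 | 441 | 324 | 180 |
| 2 | 40 | 6561 | 6084 | 3120 |
| 3 | 10 | 9261 | 4096 | 960 |
| 3 | 40 | 531441 | 438976 | 79040 |

## 5. Uniqueness of the exact formulation.

The matrices $T_i$ are more complicated than (1.2). We show that, once $m\ge2$, every exact formulation has the same structure. Call two formulations *similar* if they are conjugate by a matrix in $GL_d(S)$, that is, by a polynomial matrix with a polynomial inverse.

**THEOREM 5.1.** *Let $m\ge2$ and $n\ge m+3$, and let Assumption 2.1 hold. Every exact formulation is similar to exactly one of $(T_i)$ and $(T_i^\top)$.*

*Proof.* Let $(T_i')$ be exact. Let $M'$ be the $S[\lambda]$-module of row vectors of length $d$ over $S$, on which $\lambda_i$ acts by right multiplication by $T_i'$. Two formulations are similar exactly when their modules are isomorphic. The module of $(T_i)$ is $M$.

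*Step 1: $M'$ has rank one on $\hat Y$.* The support of $M'$ is $\hat Y$. Since $M'$ is finite and free over $S$, it is Cohen–Macaulay, and its only associated prime is the ideal of $\hat Y$.

By generic smoothness, Theorem 4.2(iii) and Lemma 2.3, a generic objective has $d$ distinct multipliers. So $\hat Y\to\mathcal A$ has degree $d$. As $M'$ has rank $d$ over $S$, its localization at the generic point of $\hat Y$ has length one. Therefore $M'$ is a maximal Cohen–Macaulay module of rank one on the reduced variety $\hat Y$.

*Step 2: $M'$ comes from a line bundle on $X$.* Let $\Omega=(Y\setminus B)\times\mathbb C^m$. By Lemma 2.3, $\Omega$ is a smooth open subset of both $\hat Y$ and $\hat Z$, and its complement has codimension at least two in each. A maximal Cohen–Macaulay module on a smooth variety is locally free, so $M'$ restricts to a line bundle on $\Omega$.

Since $\hat Z$ is a vector bundle over $X$,

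$$\operatorname{Pic}\Omega=\operatorname{Pic}\hat Z=\operatorname{Pic}X=\mathbb Z\cdot\mathcal O(1).$$

The last equality is the Grothendieck–Lefschetz theorem for smooth complete intersections of dimension at least three [12, Chapter IV]. So $M'|_\Omega\cong\mathcal O(a)$ for a unique integer $a$.

The module $M'$ has depth at least two along $\hat Y\setminus\Omega$. Hence

$$M'=H^0(\Omega,\mathcal O(a))=H^0(\hat Z,\mathcal O(a))=F^{(a)}\otimes_PS[\lambda].\tag{5.2}$$

*Step 3: $a\le m$.* If $a\ge m+1$, then (4.2) is a minimal resolution, and $C_{m+1}\ne0$. The module (5.2) then has depth less than $D$ at the origin. This contradicts its freeness over $S$.

*Step 4: transposition.* The transposed family is also exact, and its module is $\operatorname{Hom}_S(M',S)$. By duality for the finite map $\hat Y\to\mathcal A$, this module restricts on $\Omega$ to $\omega_\Omega\otimes\mathcal O(-a)$. By (2.1), that is $\mathcal O(2m-1-a)$. Applying Step 3 to it gives $a\ge m-1$.

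If $a=m$, then $M'\cong M$ by (5.2). If $a=m-1$, the same holds for the transposed family. The two cases exclude each other, because $a$ is determined by the module. ∎

**COROLLARY 5.2.** *Under the hypotheses of Theorem 5.1, every exact formulation $(T_i')$ has the following properties.*

(i) *There is no nonsingular constant symmetric matrix $\Delta$ that makes all $\Delta T_i'$ symmetric.*

(ii) *At the zero objective, a generic combination $\sum u_iT_i'(0)$ is nilpotent of index exactly $n-m+1$.*

(iii) *The matrices $T_i'$ are not all affine in the objective.*

*Proof.* (i) Such a $\Delta$ would make the family similar to its transpose.

(ii) The index is unchanged by similarity and transposition, so we may compute it on $\bar M$. This module is generated in degree zero and has top degree $n-m$. All monomials in $\lambda$ of degree $n-m+1$ therefore act as zero, and some monomial of degree $n-m$ does not. The powers $(\sum u_i\lambda_i)^{n-m}$ span all forms of that degree, so a generic one acts nontrivially.

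(iii) Suppose that $T_i'(f)=T_i'(0)+K_i(f)$ with $K_i$ linear. The multipliers of $tf$ are $t$ times those of $f$, and they are distinct for generic $f$. Hence

$$\det\Big(u_0I-\sum_i u_i\,t^{-1}T_i'(tf)\Big)$$

does not depend on $t$. Letting $t\to\infty$, we find that the $K_i$ commute and have the same joint eigenvalues as the $T_i'$. So $(K_i)$ is exact. But $K_i(0)=0$, which contradicts (ii). ∎

The hypothesis $m\ge2$ cannot be dropped. At the zero objective, the TRS matrix (1.2) is nilpotent of index $2$, whereas the matrix of Theorem 4.2 for $m=1$ has index $n$.

## 6. Conclusion and discussion.

For generic constraints, the spurious eigenvalues in the method of [16] come from describing the multipliers by $m$ equations. No such description is exact when $m\ge2$. Among those given by affine matrices, the formulation of [16] has asymptotically the smallest order. Commuting matrices remove all spurious eigenvalues, for any number $m<n$ of constraints and for every objective. For $m\ge2$ and $n\ge m+3$, they can do so in only two mutually transposed ways, and only by giving up affine dependence on the objective and symmetry.

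Three questions are left open.

- Our matrices have entries of degree up to $n-m+1$. Corollary 5.2 rules out degree one, but we have not shown that the degree must grow with $n$.
- Assumption 2.1 excludes some structured instances, such as CDT problems whose second constraint has low rank.
- A practical method would need a fast and numerically stable version of Algorithm 4.1.

## REFERENCES

[1] S. Adachi, S. Iwata, Y. Nakatsukasa, and A. Takeda, *Solving the trust-region subproblem by a generalized eigenvalue problem*, SIAM J. Optim., 27 (2017), pp. 269–291.

[2] F. V. Atkinson, *Multiparameter Eigenvalue Problems*, Academic Press, New York, 1972.

[3] W. Auzinger and H. J. Stetter, *An elimination algorithm for the computation of all zeros of a system of multivariate polynomial equations*, in Numerical Mathematics Singapore 1988, Birkhäuser, Basel, 1988, pp. 11–30.

[4] A. Beauville, *Determinantal hypersurfaces*, Michigan Math. J., 48 (2000), pp. 39–64.

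[5] M. R. Bender, J.-C. Faugère, A. Mantzaflaris, and E. Tsigaridas, *Koszul-type determinantal formulas for families of mixed multilinear systems*, SIAM J. Appl. Algebra Geom., 5 (2021), pp. 589–619.

[6] D. Bienstock, *A note on polynomial solvability of the CDT problem*, SIAM J. Optim., 26 (2016), pp. 488–498.

[7] L. Consolini and M. Locatelli, *On the complexity of quadratic programming with two quadratic constraints*, Math. Program., 164 (2017), pp. 91–128.

[8] D. Eisenbud, *Commutative Algebra with a View Toward Algebraic Geometry*, Springer, New York, 1995.

[9] D. Eisenbud and F.-O. Schreyer, *Resultants and Chow forms via exterior syzygies* (with an appendix by J. Weyman), J. Amer. Math. Soc., 16 (2003), pp. 537–579.

[10] W. Gander, G. H. Golub, and U. von Matt, *A constrained eigenvalue problem*, Linear Algebra Appl., 114/115 (1989), pp. 815–839.

[11] R. Hartshorne, *Complete intersections and connectedness*, Amer. J. Math., 84 (1962), pp. 497–508.

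[12] R. Hartshorne, *Ample Subvarieties of Algebraic Varieties*, Lecture Notes in Math. 156, Springer, Berlin, 1970.

[13] J.-P. Jouanolou, *Formes d'inertie et résultant: un formulaire*, Adv. Math., 126 (1997), pp. 119–250.

[14] J. Nie and K. Ranestad, *Algebraic degree of polynomial optimization*, SIAM J. Optim., 20 (2009), pp. 485–502.

[15] S. Sakaue, *Using multiparameter eigenvalues for solving quadratic programming with quadratic equality constraints*, METR 2016-02, University of Tokyo, 2016.

[16] S. Sakaue, Y. Nakatsukasa, A. Takeda, and S. Iwata, *A polynomial-time algorithm for nonconvex quadratic optimization with two quadratic constraints*, METR 2015-03, University of Tokyo, 2015; revised as *Solving generalized CDT problems via two-parameter eigenvalues*, SIAM J. Optim., 26 (2016), pp. 1669–1694.

[17] G. Scheja and U. Storch, *Über Spurfunktionen bei vollständigen Durchschnitten*, J. Reine Angew. Math., 278/279 (1975), pp. 174–190.

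[18] S. Telen, B. Mourrain, and M. Van Barel, *Solving polynomial systems via truncated normal forms*, SIAM J. Matrix Anal. Appl., 39 (2018), pp. 1421–1447.

[19] J. Weyman, *Cohomology of Vector Bundles and Syzygies*, Cambridge University Press, Cambridge, 2003.

[20] J. Weyman and A. Zelevinsky, *Determinantal formulas for multigraded resultants*, J. Algebraic Geom., 3 (1994), pp. 569–597.
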